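# Estimator Selection for Off-Policy Evaluation without Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLOPE procedure for off-policy evaluation and its refinement by Tucker & Lee (2021) must be given a valid confidence bound for every candidate estimator. For many estimators, no such bound is available. We show that it is enough for the bounds to exist. Given $n$ i.i.d. samples and an ordered list of $M$ black-box estimators of a bounded quantity, we run the estimators on $K$ disjoint folds. From the outputs alone, with probability $1-\delta$, we compete with any nonincreasing sequence of valid confidence bounds, up to an additive $1/n$. The oracle uses estimators run on a single fold and measures bias through quantiles, and we prove that neither change can be avoided in general.

If the unknown bounds hold simultaneously with high confidence, then $K=O(\log(\log n/\delta))$ folds suffice, however large $M$ is. If they only hold one at a time with constant confidence, then $K=O(\log(\log n\cdot\log M/\delta))$ folds suffice. For $M>\log n$, small $\delta$, and fixed quantile levels other than the median, both orders are optimal among all procedures. For mean-one importance weights and bounded returns, we recover the usual notion of bias with no assumption on the tails of the weights.

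## 1. Introduction

The accuracy of an off-policy estimator often depends on a hyperparameter that trades bias against variance, such as a bandwidth, a truncation horizon, or a number of training steps. Su et al. (2020) proposed SLOPE, which tunes such a hyperparameter with Lepski's principle (Lepskii, 1991) and satisfies an oracle inequality. Tucker & Lee (2021) removed the requirement that the confidence bounds decrease slowly.

Both procedures still take the confidence bounds as input. Useful finite-sample bounds are rarely available for fitted value functions or learned models. Even for kernel estimators, the experiments in both papers substitute empirical standard deviations, for which the guarantee does not apply. Cross-validation, in contrast, only needs to run its candidates. We ask whether estimator selection can be black-box in the same sense, and at what cost.

We show that it can, for i.i.d. data and a target in $[0,1]$. Our procedures run the estimators on $K$ folds and inspect only the outputs. They satisfy an inequality of the form given by Tucker & Lee, with two changes: the estimators in the oracle use $n/K$ samples, and bias is the distance from the target to an interquantile interval. We assume nothing about tails, linearity, or the dependence between estimators. The cost is the number of folds, which we determine.

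| Unknown bounds that we compete with | Optimal order of $K$ | Upper bound | Lower bound |
|---|---|---|---|
| Simultaneous, in any order | $\log(M/\delta)$ | Sec. 2.2 | Thm 4(a) |
| Simultaneous, nonincreasing | $\log(\log n/\delta)$ | Cor. 1.1 | Thm 4(b) |
| One at a time, nonincreasing | $\log(\log n\cdot\log M/\delta)$ | Thm 2 | Thm 4(c, d) |

The table assumes $M>\log n$, $\delta\le 1/8$, an additive error of order $1/n$, a fixed constant in the oracle inequality, and fixed quantile levels (excluding the median in the last row). The lower bounds hold for every way of using the data, including the bootstrap.

The upper bound in the first row follows from known ideas. The other two rows are our main results. The second uses the ordering assumption of Tucker & Lee and has no dependence on $M$, so it even covers a continuum of estimators with no entropy condition. In the third row, everything except the dependence on $M$ would be needed even if the bounds were known. The cost of not knowing them is therefore of order $\log\log M$ folds.

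Other approaches to selection use surrogate policies (Udagawa et al., 2023), bootstrapped errors (Nie et al., 2024), an unbiased validator (Cief et al., 2025), or Bellman equations (Liu et al., 2025; van der Laan et al., 2026). Lepski's thresholds can be calibrated by the bootstrap when a joint Gaussian approximation holds (Chernozhukov et al., 2014). In ill-posed inverse problems, rules that ignore the noise level fail in the worst case (Bakushinskii, 1984), and repeated measurements restore convergence for linear problems (Harrach et al., 2020). To our knowledge, none of these works gives a finite-sample inequality of this kind for arbitrary estimators.

## 2. Background

We adopt the abstract setup of Su et al. (2020). We observe $n$ i.i.d. points, such as logged trajectories, from an unknown distribution $D$. The target $\theta^*=\theta(D)$ lies in $[0,1]$ after rescaling the returns. We are given real-valued estimators $\theta_1,\dots,\theta_M$, which may be randomized. Our guarantees hold for any ordering of this list. They are strongest when early estimators are less biased and more variable.

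### 2.1. SLOPE

Let $\hat\theta_i$ be the $i$th estimate, let $\bar\theta_i$ be its mean, and let $\mathrm{BIAS}(i)=|\bar\theta_i-\theta^*|$. Suppose that we know a nonincreasing sequence $\mathrm{CNF}(i)$ such that, with probability $1-\delta$, $|\hat\theta_i-\bar\theta_i|\le\mathrm{CNF}(i)$ for all $i$. On that event, the rule of Tucker & Lee (2021) has error at most

$$(\sqrt6+3)\min_i\Big(\max_{j\le i}\mathrm{BIAS}(j)+\mathrm{CNF}(i)\Big).$$

We seek such a bound without access to $\mathrm{CNF}$.

### 2.2. Folds

Split the data into $K\le n$ folds of size $m=\lfloor n/K\rfloor$. Let $Y_i^k$ be the output of estimator $i$ on fold $k$, with independent internal randomness across folds. The vectors $(Y_1^k,\dots,Y_M^k)$ are i.i.d. copies of a vector $(Y_1,\dots,Y_M)$ whose law is arbitrary.

We distinguish two kinds of deterministic sequences $\mathrm{CNF}(i)\in[0,\infty]$. In both, the centers $z_i$ can be any constants.

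1. A *simultaneous bound* at level $\alpha$ satisfies $\mathbb P(\exists i:|Y_i-z_i|>\mathrm{CNF}(i))\le\alpha$.
2. A *marginal bound* at level $q$ satisfies $\mathbb P(|Y_i-z_i|>\mathrm{CNF}(i))\le q$ for each $i$.

The mean of $Y_i$ can be determined by events that never appear in the sample, so we measure bias through quantiles. Fix $p\in(0,1/2]$ and define

$$C_i=\{x:\mathbb P(Y_i\le x)\ge p,\ \mathbb P(Y_i\ge x)\ge p\},$$

$$\mathrm{BIAS}_p(i)=\mathrm{dist}(\theta^*,C_i),\qquad B(i)=\max_{j\le i}\mathrm{BIAS}_p(j).$$

The set $C_i$ is a compact interval containing every median of $Y_i$, so $\mathrm{BIAS}_p(i)$ is at most the median bias. It is also at most $|\mathbb EY_i-\theta^*|$ whenever $\mathbb EY_i\in C_i$. For $p=1/4$, this holds if $Y_i$ is within Kolmogorov distance $1/4$ of some Gaussian with the same mean.

Let $c_i$ be the point of $C_i$ closest to $\theta^*$. Then

$$\mathbb P(Y_i<c_i)\le1-p,\qquad\mathbb P(Y_i>c_i)\le1-p.\tag{1}$$

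In particular, any interval that contains $Y_i$ with probability greater than $1-p$ contains $c_i$.

Our procedures build closed intervals $I_1,\dots,I_S$, possibly equal to $\mathbb R$, and set $I_0=[0,1]$. They then *clip*: start from $y=0$, replace $y$ by the nearest point of $I_s$ for $s=S,S-1,\dots,0$, and return the result $\hat\theta$. The output is thus an estimate rather than an index. This is a variant of the rule of intersecting confidence intervals (Goldenshluger & Nemirovski, 1997).

**Lemma 1.** *If $I_s$ has length at most $\epsilon$ and $\mathrm{dist}(\theta^*,I_t)\le b$ for all $t\le s$, then $|\hat\theta-\theta^*|\le b+\epsilon$.*

*Proof.* After step $s$ we have $y\in I_s$, so $|y-\theta^*|\le b+\epsilon$. Each remaining interval contains a point $c$ with $|c-\theta^*|\le b$. Clipping to it moves $y$ to a point between $y$ and $c$, which preserves the bound. □

Let $\mathrm{RANGE}(i)=\max_kY_i^k-\min_kY_i^k$. By Eq. 1, the interval spanned by $Y_i^1,\dots,Y_i^K$ misses $c_i$ with probability at most $2(1-p)^K$. This is the HulC interval of Kuchibhotla et al. (2024), and Devroye et al. (2016) use quantiles of block means in a similar way. Clipping to all $M$ of these intervals gives

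$$|\hat\theta-\theta^*|\le\min_i\big(B(i)+\mathrm{RANGE}(i)\big)$$

with probability at least $1-2M(1-p)^K$.

With many fewer than $\log M$ folds, this approach fails. Some highly variable estimator may agree with itself on every fold by chance and override the good estimators. If the bounds were known, we could avoid this by keeping only one estimator at each scale of $\mathrm{CNF}$. Here those estimators must be found from the data, and searching for small variability favors exactly the chance agreements.

## 3. Methods

### 3.1. Simultaneous bounds

Fix $\lambda>1$, an integer $S\ge1$, and scales $\epsilon_s=\lambda^{-s}$. For $s=1,\dots,S$, define

$$W(i)=\max_{j\ge i}\mathrm{RANGE}(j),\qquad j_s=\min\{i:W(i)\le\epsilon_s\}.$$

Let $I_s$ be the interval spanned by $Y^1_{j_s},\dots,Y^K_{j_s}$, or $\mathbb R$ if there is no such index. Then clip.

**Theorem 1.** *For any estimators, any $p\in(0,1/2]$, and any $K\ge3$, with probability at least $1-SK^2(1-p)^{K-2}$,*

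$$|\hat\theta-\theta^*|\le\min_i\big(B(i)+\lambda W(i)\big)+\lambda^{-S}.$$

*The same holds, with infima and suprema, if $i$ ranges over a compact interval and $i\mapsto Y_i$ is right-continuous.*

The failure probability does not involve $M$, and the procedure does not use $p$. For example, with median bias and $S=10$, eighteen folds give 95% confidence for any number of training checkpoints.

*Proof.* The index $j_s$ is chosen using all folds, but two folds always determine it. This allows a sample compression argument (Littlestone & Warmuth, 1986).

For folds $k<l$, let

$$j_s^{kl}=\min\{i:|Y_j^k-Y_j^l|\le\epsilon_s\text{ for all }j\ge i\},$$

with $\min\emptyset=\infty$. For a continuous index, right-continuity ensures that the minimum is attained. A range is at most $\epsilon_s$ exactly when every pairwise difference is, so

$$j_s=\max_{k<l}j_s^{kl}.\tag{2}$$

Call $(s,k,l)$ *bad* if $j=j_s^{kl}$ is finite and the other $K-2$ outputs of estimator $j$ all lie strictly on the same side of $c_j$. Given folds $k$ and $l$, the index $j$ is fixed and those outputs are independent copies of $Y_j$. By Eq. 1, the triple is bad with probability at most $2(1-p)^{K-2}$. There are at most $SK^2/2$ triples, so with the stated probability none is bad. By Eq. 2, we then have $c_{j_s}\in I_s$ whenever $j_s$ is finite.

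Fix $i$. If $W(i)>1$, the bound is trivial. Otherwise, let $s\in\{0,\dots,S\}$ be the largest index with $\epsilon_s\ge W(i)$. For $1\le t\le s$ we have $j_t\le i$, so $\mathrm{dist}(\theta^*,I_t)\le B(i)$. Also $\theta^*\in I_0$. The length of $I_s$ is at most $\epsilon_s\le\max\{\lambda W(i),\lambda^{-S}\}$, and Lemma 1 gives the result. □

**Corollary 1.1.** *Take $\lambda=2$, $S=\lceil\log_2n\rceil$, and $3\le K\le n$ with $SK^2(1-p)^{K-2}\le\delta/2$. If $\mathrm{CNF}$ is any nonincreasing simultaneous bound at level $\delta/(2K)$, then with probability at least $1-\delta$,*

$$|\hat\theta-\theta^*|\le\min_i\Big(\max_{j\le i}\mathrm{BIAS}_p(j)+4\,\mathrm{CNF}(i)\Big)+\frac1n.$$

*Proof.* With probability at least $1-\delta/2$, the bound holds on every fold. In that case $W(i)\le2\,\mathrm{CNF}(i)$ for all $i$. □

For fixed $p$ and $S/\delta\to\infty$, the number of folds required is

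$$K=(1+o(1))\,\frac{\log(S/\delta)}{\log(1/(1-p))}.\tag{3}$$

Section 4 shows that even the leading constant is optimal.

### 3.2. Marginal bounds

A simultaneous bound can itself grow with $M$ and $1/\delta$, polynomially so for heavy-tailed estimators. We now compete with marginal bounds at a fixed level $q<p$. By Chebyshev's inequality, a constant multiple of the standard deviation is such a bound.

Let $\eta=(p-q)/4$ and $\tau=1-(p+q)/2$, so that

$$\tau-2\eta=1-p,\qquad\tau+2\eta=1-q.$$

Take $\epsilon_s=2^{-s}$. Let $\hat Q_s(j)$ be the largest fraction of $Y_j^1,\dots,Y_j^K$ contained in a closed interval of length $\epsilon_s$.

For each $s=1,\dots,S$, we run a binary search that may stop early. Start with $\mathrm{lo}=1$, $\mathrm{hi}=M$, and $I_s=\mathbb R$. While $\mathrm{lo}\le\mathrm{hi}$, visit $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$:

1. If $\hat Q_s(j)<\tau-\eta$, move right by setting $\mathrm{lo}=j+1$.
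2. If $\hat Q_s(j)\ge\tau+\eta$, record $j$ and move left by setting $\mathrm{hi}=j-1$.
3. Otherwise, record $j$ and stop.

Recording $j$ overwrites $I_s$ with an interval that attains $\hat Q_s(j)$. After all $S$ searches, clip. At most $N=\min\{M,\,S(1+\log_2M)\}$ of the estimators are ever run.

**Theorem 2.** *Let $0<q<p\le1/2$ and $K\ge32(p-q)^{-2}\log(2N/\delta)$. For any estimators, with probability at least $1-\delta$, every nonincreasing marginal bound $\mathrm{CNF}$ at level $q$ satisfies*

$$|\hat\theta-\theta^*|\le\min_i\Big(\max_{j\le i}\mathrm{BIAS}_p(j)+4\,\mathrm{CNF}(i)\Big)+2^{-S}.$$

An ordinary binary search could be steered by noise to any of the $M$ estimators, while using fresh folds at each step would take $\log M$ folds. Stopping at ambiguous indices keeps the search on a single deterministic path. A similar stopping rule appears in the between-thresholds algorithm of Bun et al. (2017), and Carmon & Hinder (2022) use bisection to tune step sizes at a doubly logarithmic cost.

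*Proof.* Let $Q_s(j)$ be the supremum of $\mathbb P(Y_j\in I)$ over closed intervals $I$ of length $\epsilon_s$. Define a *reference search* that never stops early, moves left if $Q_s(j)\ge\tau$, and moves right otherwise. The $S$ reference searches visit a deterministic set of at most $N$ indices.

The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function based on $K$ samples has uniform error at least $x$ with probability at most $2e^{-2Kx^2}$ (Massart, 1990). Apply it with $x=\eta/2$ at each of these indices. With probability at least $1-2Ne^{-K\eta^2/2}\ge1-\delta$, the empirical and true probabilities of intervals then differ uniformly by less than $\eta$. In particular, $|\hat Q_s(j)-Q_s(j)|<\eta$ at these indices. We work on this event.

1. *The search follows the reference search until it stops.* Suppose that both are at $j$. If we move right, then $Q_s(j)<\hat Q_s(j)+\eta<\tau$. If we move left, then $Q_s(j)>\hat Q_s(j)-\eta\ge\tau$. In both cases the reference search makes the same move. By induction, the accuracy guarantee holds at every index that we visit.

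2. *An interval recorded at $j$ contains $c_j$.* Its empirical probability is at least $\tau-\eta$, so its true probability exceeds $\tau-2\eta=1-p$. The claim follows from Eq. 1.

3. *If $2\,\mathrm{CNF}(i)\le\epsilon_s$, then some index is recorded, and the last one is at most $i$.* For $j\ge i$ we have $Q_s(j)\ge1-q=\tau+2\eta$. At any visited $j\ge i$, we therefore record $j$ and move left. An early stop can only occur at some $j<i$, which is then the last recorded index. Without an early stop, the search ends with $\mathrm{hi}+1=\mathrm{lo}$. We only move right from indices below $i$, so $\mathrm{lo}\le i\le M$. Hence $\mathrm{hi}$ has been updated, and the last recorded index is $\mathrm{hi}+1\le i$.

Fix $i$. If $2\,\mathrm{CNF}(i)>1$, the bound is trivial. Otherwise, let $s\in\{0,\dots,S\}$ be the largest index with $\epsilon_s\ge2\,\mathrm{CNF}(i)$. Steps 2 and 3 give $\mathrm{dist}(\theta^*,I_t)\le B(i)$ for all $t\le s$. The length of $I_s$ is $\epsilon_s\le\max\{4\,\mathrm{CNF}(i),2^{-S}\}$, and Lemma 1 completes the proof. □

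For importance weighting, we can return to the usual bias and the full sample size. Suppose that estimator $i$ averages $w_iG_i$ over trajectories, where

$$w_i\ge0,\qquad\mathbb Ew_i=1,\qquad G_i\in[0,1].$$

When the logging policy has the required support, this covers smoothing with a nonnegative kernel, weighting on action embeddings, and truncating the horizon with a bounded model value.

**Corollary 2.1.** *For these estimators, let $\mathrm{BIAS}(i)=|\mathbb E[w_iG_i]-\theta^*|$ and $v_i=\max_{j\ge i}\mathbb Ew_j^2\in[1,\infty]$. For $n\ge2$ and $\delta\in(0,1)$, let $\ell=\log\big(2\lceil\log_2n\rceil(1+\log_2M)/\delta\big)$. There is a procedure, using no bound on the weights or their variances, such that with probability at least $1-\delta$,*

$$|\hat\theta-\theta^*|\le\min_i\Big(\max_{j\le i}\mathrm{BIAS}(j)+C\sqrt{v_i\ell/n}\Big),$$

*where $C$ is a universal constant.*

*Proof.* On each fold, let a fair coin choose $Y_i$ from

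$$Y_i^-=\frac{\sum w_iG_i}{m+1},\qquad Y_i^+=1-\frac{\sum w_i(1-G_i)}{m+1},$$

where the sums run over the fold. Write $\bar\theta_i=\mathbb E[w_iG_i]$.

Feige (2006, Theorem 1) shows that a sum $X$ of independent nonnegative variables, each with mean at most one, satisfies $\mathbb P(X<\mathbb EX+1)\ge1/13$. Dividing the summands by their mean gives

$$\mathbb P(Y_i^-\le\bar\theta_i)\ge1/13,\qquad\mathbb P(Y_i^+\ge\bar\theta_i)\ge1/13.$$

If the summands have mean zero, the corresponding inequality is immediate. Thus $\bar\theta_i\in C_i$ for $p=1/26$, and $\mathrm{BIAS}_p(i)\le\mathrm{BIAS}(i)$.

Next,

$$\mathbb E(Y_i^\pm-\bar\theta_i)^2\le\frac{m\,\mathbb Ew_i^2+1}{(m+1)^2}\le\frac{v_i}{m+1}\le\frac{v_iK}{n}.$$

So $\mathrm{CNF}(i)=\sqrt{52v_iK/n}$ is a nonincreasing marginal bound at level $q=1/52$. Apply Theorem 2 with $S=\lceil\log_2n\rceil$ and $K=O(\ell)$, and absorb $1/n$ into $C$. If this $K$ exceeds $n$, the claimed bound exceeds one and any output in $[0,1]$ satisfies it. □

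The estimators before the oracle index may have infinite variance. Obtaining an upper estimate from complementary rewards is a known device, which also yields valid confidence bounds for this particular class (Waudby-Smith et al., 2024). A union bound over those would cost $\log M$ in place of $\log\log M$.

Since $|\hat\theta-\theta^*|\le1$, each deterministic bound above also controls the MSE, which is at most the square of the bound plus $\delta$.

### 3.3. Value functions and other targets

Both procedures extend to targets in a separable metric space, such as value functions or return distributions, with no dependence on the dimension. Assume that $d(y_0,\theta^*)\le1$ for a known point $y_0$. Let $\mathrm{RANGE}(i)$ be the diameter of the $K$ outputs, and define

$$\mathrm{BIAS}_p(i)=\sup\big\{(d(y,\theta^*)-r)_+:\ \mathbb P(d(Y_i,y)\le r)>1-p\big\}.$$

In a normed space, suppose that every closed half-space containing a point $c$ has probability at least $p$, as happens when $Y_i$ is symmetric about $c$. Every ball in the supremum then contains $c$, so $\mathrm{BIAS}_p(i)\le\|c-\theta^*\|$.

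**Theorem 3.** *In this setting, for $M$ estimators and $K\ge3$, there is a procedure such that with probability at least $1-SK^2(1-p)^{K-2}$,*

$$d(\hat\theta,\theta^*)\le10\min_i\max\{B(i),W(i),2^{-S}\}.$$

*For $0<q<p$, a second procedure satisfies this bound with $2\,\mathrm{CNF}(i)$ in place of $W(i)$, for every nonincreasing marginal bound at level $q$, with probability at least $1-S(1+\log_2M)(K+2)e^{-K\eta^2/2}$.*

*Proof.* Take $\epsilon_s=2^{-s}$. We first construct points $y_s$ such that, whenever $W(i)\le\epsilon_s$ (respectively, $2\,\mathrm{CNF}(i)\le\epsilon_s$), the point $y_s$ exists and

$$d(y_s,\theta^*)\le B(i)+\epsilon_s.\tag{4}$$

1. For the first procedure, let $(k,l)$ attain the maximum in Eq. 2 and set $y_s=Y^k_{j_s}$. Call a triple bad if, for $j=j_s^{kl}<\infty$, the $\epsilon_s$-ball around $Y_j^k$ has probability at most $1-p$ under the law of $Y_j$ but contains the other $K-2$ outputs. Given folds $k$ and $l$, this has probability at most $(1-p)^{K-2}$. If no triple is bad, Eq. 4 follows from the definition of $\mathrm{BIAS}_p$.

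2. For the second, let $\hat Q_s(j)$ be the largest fraction of folds whose outputs have diameter at most $\epsilon_s$. Recording $j$ sets $y_s$ to one of those outputs. Define the reference search using $Q_s(j)=\mathbb E\hat Q_s(j)$, which is at least $1-q$ when $2\,\mathrm{CNF}(j)\le\epsilon_s$. Changing one fold changes $\hat Q_s(j)$ by at most $1/K$. By the bounded differences inequality, $|\hat Q_s(j)-Q_s(j)|<\eta$ except with probability $2e^{-2K\eta^2}$.

   We may assume $K\eta\ge1$, since the claim is otherwise vacuous. Suppose that the $\epsilon_s$-ball around $Y_j^k$ has probability at most $1-p$ but contains a fraction $1-p+\eta$ of the outputs. Its count among the other folds then exceeds its conditional mean by at least $K\eta-p\ge K\eta/2$. By Hoeffding's inequality, this has probability at most $e^{-K\eta^2/2}$. Take a union bound over $k$ and over the pairs $(s,j)$ on the reference paths. Steps 1 and 3 of the proof of Theorem 2 now apply unchanged, and every recorded ball has probability greater than $1-p$. This gives Eq. 4.

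We finish with Lepski's rule. Return $y_{\hat s}$, where $\hat s$ is the largest $s$ such that $y_0,\dots,y_s$ exist and $d(y_s,y_t)\le3\epsilon_t$ for all $t<s$.

Fix $i$ and let $u$ be the maximum in the claimed bound. Comparison with $y_0$ shows that the error is at most $4$, so we may assume $u\le1$. Let $s$ be the largest index with $\epsilon_s\ge u$. Eq. 4 gives $d(y_t,\theta^*)\le2\epsilon_t$ for all $t\le s$. Hence $d(y_s,y_t)\le3\epsilon_t$ for $t<s$, so $\hat s\ge s$ and $d(y_{\hat s},\theta^*)\le5\epsilon_s\le10u$. □

## 4. Lower Bounds

We return to real-valued targets and allow any procedure. It may read all $n$ points, and it knows the estimators and the functional $\theta(\cdot)$. The quantities $B$ and $\mathrm{CNF}$ refer to estimators run on $m\le n$ points, and $K=n/m$ need not be an integer. Suppose that, on every problem and for every $\mathrm{CNF}$ in some class, the procedure guarantees with probability at least $1-\delta$ that

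$$|\hat\theta-\theta^*|\le A\Big(\min_i\big(B(i)+\mathrm{CNF}(i)\big)+\epsilon\Big).\tag{5}$$

**Theorem 4.** *Let $M\ge2$, $\delta\le1/8$, $A\ge1$, and $0<\epsilon\le1/(4A)$. Set*

$$J=\min\Big\{M-1,\ \Big\lfloor\frac{\log(1/\epsilon)}{\log(4A)}\Big\rfloor\Big\}.$$

*(a) If the class contains all simultaneous bounds at level $0$, then $(M-1)(1-p)^K\le2\delta$.*

*(b) If it contains the nonincreasing ones, then $J(1-p)^K\le2\delta$.*

*Now let $0<q<p<1/2$ and $a=\min\{q,1-2p\}$, and let the class contain all nonincreasing marginal bounds at level $q$.*

*(c) We have $Ja^K\le2\delta$, even if $\mathrm{CNF}$ is revealed to the procedure.*

*(d) If $\mathrm{CNF}$ is not revealed, then also $\lfloor\log_2M\rfloor\,a^K\le6\delta$.*

Take $\epsilon=1/n$, $M>\log n$, and $A$ fixed, so that $J$ is of order $\log n$. Part (b) then matches Eq. 3, including its leading constant. Parts (c) and (d) together match Theorem 2 up to a factor depending on $p$, $q$, and $A$.

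Part (b) also rules out a fixed number of folds, since it forces

$$4A\ge n^{1/(1+2\delta(1-p)^{-K})}.$$

In particular, no method can satisfy Eq. 5 with a constant $A$ when the oracle uses the full sample.

*Proof of (a)–(c).* Each data point carries a fair sign and $T$ independent bits, which we call marks. Under $D_0$, each mark is present with probability $1-\rho^{1/m}$. The distribution $D_j$, for $1\le j\le T$, is the same except that mark $j$ is never present.

Let $Z_l$ indicate that mark $l$ is absent from all $m$ points given to an estimator, and let $\xi$ be the sign of the first of these points. Then $Z_l\sim\mathrm{Bernoulli}(\rho)$, except that $Z_j=1$ under $D_j$. Estimators with index above $T$ output $0$, and $\theta(D_0)=0$. With $\sigma_l=(4A)^{1-l}$, the remaining choices are as follows.

| Part | $T$ | $\rho$ | $Y_l$ for $l\le T$ | $\theta(D_j)$ |
|---|---|---|---|---|
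| (a) | $M-1$ | $1-p$ | $Z_l$ | $1$ |
| (b) | $J$ | $1-p$ | $\sigma_lZ_l$ | $\sigma_j$ |
| (c) | $J$ | $a$ | $\sigma_lZ_l+\sigma_{l+1}\xi$ | $\sigma_j$ |

We claim that $B(T+1)=0$ under $D_0$ and $B(j)=0$ under $D_j$. Consider $l\le T$ under $D_0$, or $l<j$ under $D_j$.

- In (a) and (b), $Y_l=0\le\theta^*$ with probability $p$, and otherwise $Y_l\ge\theta^*$.
- In (c), $Y_l<0$ with probability at least $(1-a)/2\ge p$, and $Y_l\ge\sigma_{l+1}\ge\theta^*$ with probability at least $1/2$.

So $\theta^*\in C_l$. Moreover, $Y_{T+1}=\theta^*$ under $D_0$, and $Y_j$ has median $\theta^*$ under $D_j$. This proves the claim.

Set $\mathrm{CNF}(l)=0$ for $l>T$. For $l\le T$, the following bounds lie in the required classes.

- In (a), take $\mathrm{CNF}(l)=1$, except that $\mathrm{CNF}(j)=0$ under $D_j$.
- In (b), take $\mathrm{CNF}(l)=\sigma_l$, except that $\mathrm{CNF}(j)=\sigma_{j+1}$ under $D_j$.
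- In (c), take $\mathrm{CNF}(l)=\sigma_{l+1}$ under every distribution. This is valid at level $a\le q$, and revealing it gives no information.

Let $F=\{\hat\theta>A\epsilon\}$. Under $D_0$, Eq. 5 gives $\mathbb P_0(F)\le\delta$. Under $D_j$, Eq. 5 implies $\hat\theta\ge1-A\epsilon>A\epsilon$ in (a). In (b) and (c), we have $\sigma_{j+1}\ge\epsilon$, so it implies

$$\hat\theta\ge\sigma_j-2A\sigma_{j+1}=2A\sigma_{j+1}>A\epsilon.$$

Thus $\mathbb P_j(F)\ge1-\delta$ in each part.

Let $E_j$ be the event that mark $j$ is absent from all $n$ points. Under $D_0$, these events are independent and have probability $\rho^K$. Conditioning on $E_j$ gives exactly the law of the data under $D_j$. Let $X=\sum_j\mathbf 1_{E_j}$ and $\mu=\mathbb E_0X=T\rho^K$. By Cauchy–Schwarz,

$$(1-\delta)\mu\le\mathbb E_0[X\mathbf 1_F]\le\sqrt{(\mu^2+\mu)\,\delta}.$$

Rearranging gives $\mu\le\delta/((1-\delta)^2-\delta)\le2\delta$. □

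*Proof of (d).* Let $L=\lfloor\log_2M\rfloor$. Identify the first $2^L$ estimators, from left to right, with the leaves of a complete binary tree of depth $L$. The remaining estimators output $0$. Label a leaf $0$ if it is a left child and $1$ otherwise.

A distribution is specified by a pointer from each internal node to one of its children. Following the pointers from the root gives the *true path*. It ends at a leaf $i^*$, whose label is $\theta^*$. Each data point carries a fair coin in $\{0,1\}$ and reveals each pointer independently with probability $1-a^{1/m}$.

Estimator $j$ scans the path from the root to leaf $j$ for the first pointer that is revealed in its $m$ points and leads off this path.

- If there is none, it outputs the label of $j$.
- If that pointer leads right, it outputs the coin of its first point.
- If that pointer leads left, it outputs $0$.

Estimator $i^*$ always outputs $\theta^*$. For any other leaf $j$, the pointer at which its path leaves the true path is revealed with probability $1-a$. If $j<i^*$, then $Y_j$ takes each of the values $0$ and $1$ with probability at least $(1-a)/2\ge p$. If $j>i^*$, then $Y_j=0$ with probability at least $1-q$. Therefore $B(i^*)=0$, and $\mathrm{CNF}(j)=\mathbf 1\{j<i^*\}$ is a nonincreasing marginal bound at level $q$. By Eq. 5, the procedure has error at most $1/4$ with probability at least $1-\delta$.

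Now draw the pointers independently and uniformly. Call a node *hidden* if none of the $n$ points reveals its pointer. Nodes are hidden independently with probability $a^K$, and independently of the pointers. The true path therefore contains a hidden node with probability $1-(1-a^K)^L$.

Condition on which pointers each point reveals, on the coins, on the procedure's randomness, and on $v$ being the first hidden node of the true path. This constrains only pointers above $v$. The labels reached by following pointers from the two children of $v$ differ with probability at least $1/2$: they are independent fair bits, unless the children are leaves, in which case they always differ. When they differ, flipping the pointer at $v$ flips $\theta^*$ and leaves the data unchanged. The conditional probability of an error of at least $1/2$ is therefore at least $1/4$. Hence

$$\delta\ge\tfrac14\big(1-e^{-La^K}\big).$$

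Since $\delta\le1/8$, this gives $La^K\le-\log(1-4\delta)\le6\delta$. □

Finally, quantile bias cannot be replaced by mean bias for general estimators. The obstruction is the one identified by Bahadur & Savage (1956). Let $Y_1$ indicate that $m$ points contain a mark, and let $Y_2$ be the constant $\gamma=1/(4K)$. Consider two distributions.

1. We have $\mathbb P(Y_1=1)=\gamma$ and $\theta^*=\gamma$. Both estimators are unbiased, and $\mathrm{CNF}=(1,0)$ is valid.
2. Marks never occur and $\theta^*=0$. The first estimator is exact, and $\mathrm{CNF}=(0,0)$ is valid.

The oracle bound of Section 2.1 is zero in both cases. The two laws of the full sample have total variation distance $1-(1-\gamma)^K\le1/4$. Every procedure therefore errs by at least $1/(8K)$, with probability at least $3/8$, under one of them.

These lower bounds concern the abstract black-box problem, and particular families of off-policy estimators may need fewer folds. We have not optimized the constants in Theorem 2 and Corollary 2.1, which are large, and we have not evaluated the procedures empirically.
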